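# The Price of Removing Residual Leverage in Graph Contextual Bandits: Matching Bounds from the Eigenvalue Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting arms onto the $k$ lowest Laplacian frequencies leaves a residual. Mondal, Shihab and Sharma (2026) pay for it twice: through its width on the candidate sets, and through a leverage term that requires an oracle and can be $\sqrt k$ times larger. We determine the cost of removing the second charge. For uniformly sampled candidate sets, we give an algorithm whose regret is the residual width plus $\widetilde O(\sqrt{kT}+(\chi k)^{1/3}T^{2/3})$, where $\chi$ measures how far the spectral projector is from a stochastic matrix. Our main result is a matching lower bound. Among large $n$-node graphs with eigenvalue ratio $\rho=\lambda_k/\lambda_{k+1}$ and degree ratio $\kappa$, the worst value of $\chi$ has order $\kappa n^{\Theta(\rho)}-1$. On regular graphs with $\rho\le1/\log n$, the optimal additive term is therefore $\widetilde\Theta(\sqrt{kT}+(\rho k)^{1/3}T^{2/3})$. For arbitrary candidate sets, the leverage term is necessary however small $\rho>0$ is, and no learner attains the oracle inequality without the oracle.

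## 1 Introduction

A bandit whose arms are the nodes of a graph can reduce exploration by working in a low-frequency eigenspace. Mondal, Shihab and Sharma [1] run LinUCB in this space. For rewards that leave the space, their main theorem gives
$$
\mathrm{Reg}(T)\le \widetilde O\big(k\sqrt T+\sqrt{kT}\,\mathsf{SRL}_T\big)+\mathsf{CRW}_T. \tag{1}
$$
The width $\mathsf{CRW}_T$ measures how much the residual can reorder the offered arms. The leverage $\mathsf{SRL}_T$ measures how much it biases least squares, and the algorithm must be given a bound on it. Lower bounds for both terms are left open in [1].

Leverage is the expensive term. A residual with entries of size $\nu$ has width $O(\nu T)$, while its leverage can contribute $\sqrt k\,\nu T$. This amplification is unavoidable for general features [2, 3]. Laplacian eigenvectors, however, come from a random walk, and (1) makes no use of that fact. We ask whether the graph allows a *leverage-free* guarantee
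$$
\mathbb E\,\mathrm{Reg}(T)\le A\,\mathbb E\,\mathsf{CRW}_T+R\qquad\text{for every reward vector}, \tag{2}
$$
with $A\ll\sqrt k$, and how small $R$ can be.

The answer depends on the projector. If its rows are probability vectors, the learner can observe a projected reward by pulling a random node from the corresponding row. Otherwise these pulls lose reward, and a $T^{2/3}$ term appears. The eigengap, which in [1] controls sensitivity to graph noise, thus matters even when the graph is known exactly.

**Contributions.**

- **A leverage-free algorithm.** We attain (2) with $A=1$ and $R=\widetilde O(\sqrt{kT}+(\chi k)^{1/3}T^{2/3})$, without an oracle or pilot data.
- **Spectral control.** We bound $\chi$ through the eigenvalue and degree ratios, independently of $k$.
- **A matching lower bound.** The rate is optimal up to logarithms for polylogarithmic $A$. A $T^{2/3}$ term remains necessary for all $A\le c\sqrt k/\log T$.
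- **Limits of the oracle inequality.** Both residual terms in (1) are necessary for arbitrary candidate sets. Without the oracle, (1) must lose a factor of nearly $\sqrt k$.

## 2 Related Work

**Misspecified linear bandits.** Building on Du et al. [2], Lattimore, Szepesvári and Weisz [3] obtain regret $\widetilde O(\sqrt{kT}+\sqrt k\,\nu T)$ on a fixed finite arm set and show that the factor $\sqrt k$ is necessary in general. Foster et al. [4] handle changing arm sets with unknown $\nu$. Our lower bounds use the hidden-arm idea of [2, 3], with Nisan–Wigderson designs [5] in place of random vectors. Informative but costly arms are a familiar cause of $T^{2/3}$ regret [6].

**Lebesgue constants.** Maran et al. [7] estimate a Fourier approximation by sampling its kernel, given a generative model. Maran and Szepesvári show that the Lebesgue constant governs amplification in least squares [8], and they reduce amplification for classes of kernel bandits [9]. We adapt kernel sampling to cumulative regret, where the relevant quantity turns out to be the *excess* of this constant over one.

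**Graph and spectral bandits.** Spectral bandits [10] assume that the reward has small Laplacian energy. Our upper bound holds for every bounded reward. Node permutations appear in [1] as an experimental control. Here they are the exploration mechanism.

**Analytic tools.** We use exponential weights [11] with a variance bonus [12], analyzed on an independent candidate set as in [13]. The spectral bound uses the Stroock–Varopoulos inequality [14] in the complex form familiar from [15]. We prove the version we need.

## 3 Setup and Algorithm

**Graph and Laplacian.** The graph has $n$ nodes, symmetric nonnegative weights $W$ with self-loops allowed, and positive degrees $d_a$. Let $L=I-D^{-1/2}WD^{-1/2}$, assume $\lambda_k<\lambda_{k+1}$, and let $\Pi=U_kU_k^\top$ project onto the bottom $k$ eigenvectors. The *eigenvalue ratio* and *degree ratio* are
$$
\rho=\lambda_k/\lambda_{k+1},\qquad \kappa=d_{\max}/d_{\min}.
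$$
For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Define the *projector defect* $\chi$ by
$$
\mathcal L=1+\min_{P\text{ stochastic}}\|\Pi-P\|_\infty,\qquad \chi=\mathcal L^2-1 .
$$
The Lebesgue constant $\|\Pi\|_\infty$ is at most $\mathcal L$, with equality on regular graphs.

**Bandit interaction.** The learner knows the graph but not the mean rewards $\theta\in[-1,1]^n$. In round $t$ it sees a candidate set $\mathcal A_t$, pulls $a_t\in\mathcal A_t$, and observes $y_t=\theta(a_t)+\eta_t$. The noise is conditionally centered with variance at most one. Lower bounds use standard Gaussian noise. Regret is $\mathrm{Reg}(T)=\sum_t(\max_{\mathcal A_t}\theta-\theta(a_t))$.

Put $r=(I-\Pi)\theta$, $z_a=U_k^\top e_a$ and $V_t=\lambda I+\sum_{u<t}z_{a_u}z_{a_u}^\top$, with ridge parameter $\lambda>0$. The residual quantities of [1] are
$$
\mathsf{CRW}_T=\sum_{t\le T}\Big(\max_{\mathcal A_t}r-\min_{\mathcal A_t}r\Big),\qquad
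\mathsf{SRL}_T=\max_{t\le T+1}\Big\|\sum_{u<t}z_{a_u}r(a_u)\Big\|_{V_t^{-1}} .
$$
Candidates are *uniform* if the $\mathcal A_t$ are independent uniform $K$-subsets, with $2\le K\le n$. The case $K=n$ offers every node.

**Algorithm.** Form $|\Pi|/\mathcal L$, taking absolute values entrywise, and increase its diagonal until every row sums to one. The resulting matrix $Q$ is symmetric and doubly stochastic. By Birkhoff's theorem there is a random permutation $\sigma$ with $\Pr(\sigma(x)=a)=Q_{xa}$.

> **Algorithm 1: ShuffleExp.** Input: step size $\tau$ and exploration rate $\gamma$. Set $w_1\equiv1$. In round $t$:
>
> 1. Let $\pi_t(\cdot\mid\mathcal A)$ be proportional to $w_t$ on $\mathcal A$. Let $p_t$ be its average over all $K$-subsets $\mathcal A$, and put $q_t=Qp_t$.
> 2. With probability $1-\gamma$, pull $a_t\sim\pi_t(\cdot\mid\mathcal A_t)$ and set $X_t\equiv0$.
> 3. Otherwise draw a fresh $\sigma$, draw $x_t\sim\pi_t(\cdot\mid\sigma^{-1}\mathcal A_t)$, and pull $a_t=\sigma(x_t)$. For every node $x$, set $X_t(x)=\tau\,\Pi_{xa_t}y_t/(\gamma q_t(a_t))$.
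> 4. With $b_t(x)=(2\tau^2/\gamma)\sum_a\Pi_{xa}^2/q_t(a)$, update
> $$w_{t+1}(x)=w_t(x)\exp\big(\mathrm{clip}_{[-1,1]}X_t(x)+\min\{b_t(x),2\}\big).$$

## 4 Theory

Table 1 collects the results, and the proofs are in Appendix A. The letters $c,C$ denote positive absolute constants. Tildes hide logarithms of $n$, $k$ and $T$.

| Candidate sets | Quantity | Result |
|---|---|---|
| Uniform (Thm. 1) | $R$ in (2), with $A=1$ | $\widetilde O(\sqrt{kT}+(\chi k)^{1/3}T^{2/3})$ |
| All nodes (Thm. 3) | $R$ in (2), with $A\le c\sqrt k/\log T$ | $\widetilde\Omega(\min\{T,(\chi k/A)^{1/3}T^{2/3}\})$ |
| Arbitrary (Prop. 5) | Residual terms in (1) | Both necessary |
| Arbitrary (Prop. 5) | Loss in (1) without the oracle | Factor $\widetilde\Omega(\sqrt k)$ |

*Table 1: How far the structure-specific bound can be improved.*

### 4.1 Leverage-free upper bound

**Theorem 1 (Regret without leverage).** Set
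$$
\gamma_0=\min\Big\{\mathcal L^{-2},\Big(\frac{k\log K}{\chi^2T}\Big)^{1/3}\Big\},\qquad
\gamma=\mathcal L^2\gamma_0,\qquad
\tau=\sqrt{\frac{\gamma_0\log K}{kT}},
$$
with $\gamma_0=1$ if $\chi=0$. With uniform candidates, ShuffleExp satisfies, on every graph and for every $\theta$,
$$
\mathbb E\,\mathrm{Reg}(T)\le\mathbb E\,\mathsf{CRW}_T+29\sqrt{kT\log K}+64(\chi k\log K)^{1/3}T^{2/3}.
$$

If $\theta$ is within $\nu$ of $\operatorname{range}\Pi$ in sup norm, then $\mathsf{CRW}_T\le2(1+\mathcal L)\nu T$. A bounded defect therefore also removes the factor $\sqrt k$ under the usual definition of misspecification.

### 4.2 Gap-dependent control of the projector

**Theorem 2 (Spectral bound on the defect).** Every graph satisfies
$$
\mathcal L\le\sqrt\kappa\,(4\kappa n/\rho)^{900\rho},
$$
where the power is read as $1$ when $\rho=0$.

In particular, a regular graph has $\chi=O(\rho\log(n/\rho))$ whenever $\rho\log(n/\rho)\le1$.

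### 4.3 Main result: the additive term is optimal

**Theorem 3 (Lower bound).** Let $T\ge3$, $1\le A\le\sqrt k/(66\log T)$, $\rho\in(0,1/2]$, $\kappa\ge1$ and $n\ge(\kappa kT/\rho)^8$. There is a graph with at most $n$ nodes, degree ratio $\kappa$, eigenvalue ratio at most $\rho$, and defect
$$
\chi\ge(\kappa n^{\rho/25}-1)/64,
$$
on which the following holds. When all nodes are offered, every learner satisfying (2) has
$$
R\ge\frac1{300}\min\Big\{T,\ \Big(\frac{\chi k}{A\log T}\Big)^{1/3}T^{2/3}\Big\}.
$$

One construction thus matches both Theorem 1 and Theorem 2.

**Corollary 4 (Minimax rate).** Assume also that $T\ge k$. Let $R^\star_A$ be the least $R$ for which (2) is attainable, with all nodes offered, on each graph with at most $n$ nodes and ratios at most $\rho$ and $\kappa$. Then
$$
R_A^\star\ge c\min\Big\{T,\ \sqrt{kT}+\Big(\frac{(\kappa n^{c\rho}-1)k}{A\log T}\Big)^{1/3}T^{2/3}\Big\},
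$$
$$
R_A^\star\le C\min\Big\{T,\ \sqrt{kT\log n}+\big((\kappa n^{C\rho}-1)k\log n\big)^{1/3}T^{2/3}\Big\}.
$$

For regular graphs and polylogarithmic $A$, this gives three regimes.

- If $\rho\le\min\{\sqrt{k/T},1/\log n\}$, removing leverage is free: $R^\star_A=\widetilde\Theta(\sqrt{kT})$.
- If $\sqrt{k/T}\le\rho\le1/\log n$, then $R^\star_A=\widetilde\Theta((\rho k)^{1/3}T^{2/3})$.
- If $\rho\ge C\log T/\log n$, then $R^\star_A=\Theta(T)$.

The range of $A$ is nearly the largest possible. Under Gaussian noise, [3] attains $R=\widetilde O(\sqrt{kT})$ with $A=O(\sqrt k\log T)$.

Finally, Theorem 1 needs an assumption on the candidate sets.

**Proposition 5 (Limits of the oracle inequality).** Let $T\ge3$, $\sqrt k\ge66\log T$ and $\rho\in(0,1/2]$. Each statement holds for some regular graph with eigenvalue ratio at most $\rho$ and some fixed candidate set.

(a) Let $0<\nu\le1/\sqrt k$. Every learner has an instance on which $\mathsf{SRL}_T\le\nu\sqrt T$ and $\mathsf{CRW}_T\le2\nu T$ along every trajectory, yet $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt k\,\nu T/(32\log T)$.

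(b) Let $T\ge k^8$. If one learner satisfies $\mathbb E\,\mathrm{Reg}(T)\le B\,\mathbb E[k\sqrt T+\sqrt{kT}\,\mathsf{SRL}_T+\mathsf{CRW}_T]$ for every $\theta$, then $B\ge\sqrt k/(256\log T)$.

(c) Let $\epsilon>0$. Every learner has an instance with $\mathsf{CRW}_T=T$, $\mathbb E\,\mathsf{SRL}_T\le\epsilon$ and $\mathbb E\,\mathrm{Reg}(T)\ge(1-\epsilon)T$.

## 5 Conclusion

For arbitrary candidate sets, the residual terms of [1] are optimal up to logarithms, and their oracle is indispensable. For uniform candidates, leverage can be replaced by a quantity computed from the graph alone. When all nodes are offered, the best such replacement is $(\chi k)^{1/3}T^{2/3}$ up to logarithms, and the eigenvalue and degree ratios control its size.

## Appendix A: Proofs

### Proof of Theorem 1

*Sketch.* Shuffling gives unbiased estimates of $\phi=\Pi\theta$. The rank of $\Pi$ controls their variance, and the defect controls the reward lost by shuffling.

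Write $v=k\log K$. If $T<v$ or $T<\chi v$, the bound exceeds $2T$, so assume otherwise. Then $\tau\|\phi\|_\infty\le\tau\mathcal L\le1$. Let $\mathbb E_t$ condition on the rounds before $t$.

*Estimation.* The set $\sigma^{-1}\mathcal A_t$ is uniform and independent of $\sigma$. In a shuffled round, $x_t$ therefore has law $p_t$ independently of $\sigma$, and $a_t$ has law $q_t$. Since the conditional second moment of $y_t$ is at most $2$,
$$
\mathbb E_tX_t=\tau\phi,\qquad\mathbb E_tX_t^2\le b_t .
$$
Because $|\Pi|\le\mathcal LQ$, Jensen's inequality gives, for every $f$,
$$
\sum_xp_t(x)(\Pi f)(x)^2\le\mathcal L^2\sum_aq_t(a)f(a)^2 .
$$
So the matrix with entries $\sqrt{p_t(x)}\,\Pi_{xa}/\sqrt{q_t(a)}$ has spectral norm at most $\mathcal L$. Its rank is $k$, so its squared Frobenius norm is at most $k\mathcal L^2$. Hence $\langle p_t,b_t\rangle\le2\tau^2k/\gamma_0$.

*Weights.* Let $Y_t=\log(w_{t+1}/w_t)\le3$. Clipping changes a number $X$ by at most $X^2$, so $|\mathbb E_t\,\mathrm{clip}X_t-\tau\phi|\le\min\{b_t,2\}$. It follows that
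$$
\tau\phi\le\mathbb E_tY_t\le\tau\phi+2b_t,\qquad\mathbb E_tY_t^2\le6b_t .
$$
Fix a $K$-set $\mathcal A$ and a maximizer $x^\star$ of $\phi$ on it. Since $e^y\le1+y+2y^2$ for $y\le3$,
$$
\sum_tY_t(x^\star)-\log K\le\log\frac{\sum_{x\in\mathcal A}w_{T+1}(x)}K\le\sum_t\big\langle\pi_t(\cdot\mid\mathcal A),Y_t+2Y_t^2\big\rangle .
$$
Take expectations and average over $\mathcal A$. With $\phi^\star=\mathbb E_{\mathcal A}\max_{\mathcal A}\phi$, this gives
$$
\sum_t\mathbb E\big[\phi^\star-\langle p_t,\phi\rangle\big]\le\frac{\log K}\tau+\frac{28\tau kT}{\gamma_0}=29\sqrt{vT/\gamma_0}. \tag{3}
$$

*Cost of shuffling.* A row of $\Pi$ has $\ell_1$ norm $l\le\mathcal L$ and sum $m\ge2-\mathcal L$. Its distance from the corresponding row of $Q$ is at most
$$
(l-m)+l(1-1/\mathcal L)+(1-l/\mathcal L)=1-m+2l(1-1/\mathcal L)\le3(\mathcal L-1).
$$
Consequently $\langle p_t-q_t,\phi\rangle=\langle p_t,(\Pi-Q)\phi\rangle\le3\mathcal L(\mathcal L-1)$.

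The regret of any pull is at most its regret for $\phi$ plus the residual width of that round. An unshuffled round thus costs at most the nonnegative quantity $\phi^\star-\langle p_t,\phi\rangle+\mathbb E\,\mathsf{CRW}_T/T$. A shuffled round costs at most this quantity plus
$$
\min\{2,\,3\mathcal L(\mathcal L-1)\}\le6\chi/\mathcal L^2 .
$$
For the last inequality, use the first entry when $\mathcal L^2\ge3/2$ and the second otherwise. By (3),
$$
\mathbb E\,\mathrm{Reg}(T)\le\mathbb E\,\mathsf{CRW}_T+29\sqrt{vT/\gamma_0}+6\chi\gamma_0T .
$$
Put $Z=(\chi v)^{1/3}T^{2/3}$. Then $\chi\gamma_0T\le Z$. Since $\mathcal L\le1+\sqrt\chi$ and $\chi v\le T$, we also have $\sqrt{vT/\gamma_0}\le\mathcal L\sqrt{vT}+Z\le\sqrt{vT}+2Z$. ∎

### Proof of Theorem 2

*Sketch.* We bound the resolvent in $L^p$, for $p$ of order $1/\rho$, on a circle through the spectral gap. The projector is then close to a heat kernel, which is stochastic.

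Let $H=I-D^{-1}W$ and $\widetilde\Pi=D^{-1/2}\Pi D^{1/2}$. Inner products and $L^p$ norms use the probability measure $\mu\propto d$, for which $H$ is self-adjoint. With $m=\kappa n$, we have $\|f\|_p\le\|f\|_\infty\le m^{1/p}\|f\|_p$.

Let $\epsilon$ be the $\|\cdot\|_\infty$-distance from $\widetilde\Pi$ to the stochastic matrices. Since $\Pi_{xa}=\sqrt{d_x/d_a}\,\widetilde\Pi_{xa}$, we have $\|\Pi-\widetilde\Pi\|_\infty\le(\sqrt\kappa-1)(1+\epsilon)$. Hence $\mathcal L\le\sqrt\kappa(1+\epsilon)$.

If $\rho=0$, then $\widetilde\Pi=\lim_{t\to\infty}e^{-tH}$ is stochastic. If $\rho>1/1600$, comparison with $\mathbf 1\mu^\top$ gives $1+\epsilon\le1+\sqrt m\le\sqrt{4m}$, which suffices. In the remaining case put $p=1/(800\rho)\ge2$ and $\beta=32\lambda_k<\lambda_{k+1}$.

*Step 1: two energy inequalities.* For complex $f$, let $g=|f|^{p/2-1}f$ and $f^*=|f|^{p-2}f$. Let $M=I-P$, where $P$ is stochastic and $\mu$-reversible. We claim that
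$$
\tfrac2p\langle Mg,g\rangle\le|\langle Mf,f^*\rangle|\le4\langle Mg,g\rangle. \tag{4}
$$
We have $\langle Mu,v\rangle=\frac12\sum_{x,a}\mu_xP_{xa}(u_x-u_a)\overline{(v_x-v_a)}$, so it suffices to compare summands. By symmetry and scaling, take the two values of $f$ to be $1$ and $\alpha e^{i\vartheta}$, with $0\le\alpha\le1$. Put $D_j=|1-\alpha^je^{i\vartheta}|$. The real part of the summand for $\langle Mf,f^*\rangle$ is
$$
(1-\alpha)(1-\alpha^{p-1})+(\alpha+\alpha^{p-1})(1-\cos\vartheta)
\ge\tfrac2p(1-\alpha^{p/2})^2+2\alpha^{p/2}(1-\cos\vartheta)\ge\tfrac2pD_{p/2}^2 .
$$
Its modulus is $D_1D_{p-1}$, and each factor is at most $D_{p/2}+(1-\alpha^{p/2})\le2D_{p/2}$. This proves (4).

*Step 2: the resolvent.* We claim that $\|(z-H)^{-1}\|_{p\to p}\le2/\beta$ whenever $|z|=\beta$. Suppose instead that $\|f\|_p=1$ and that $h=(H-z)f$ has $\|h\|_p<\beta/2$. Note that $\|g\|_2=\|f^*\|_{p/(p-1)}=\langle f,f^*\rangle=1$.

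By (4) and Hölder's inequality, $\langle Hg,g\rangle\le3p\beta/4$. Therefore
$$
\|(I-\widetilde\Pi)g\|_2^2\le\frac{3p\beta}{4\lambda_{k+1}}=0.03 .
$$
Now take the stochastic matrix $P=\beta(\beta+H)^{-1}=\int_0^\infty\beta e^{-\beta t}e^{-tH}dt$. Then $M=H(\beta+H)^{-1}$ satisfies $\langle Mg,g\rangle\le1/32+0.03<1/16$. By (4), $|\langle Mf,f^*\rangle|<1/4$.

On the other hand, applying $P$ to $(\beta+H)f=(\beta+z)f+h$ gives $(\beta+z)Mf=zf+Ph$. Since $P$ contracts $L^p$,
$$
2\beta\,|\langle Mf,f^*\rangle|\ge\beta-\|h\|_p>\beta/2,
$$
a contradiction.

*Step 3: the heat kernel.* The identity $H\widetilde\Pi=\frac1{2\pi i}\oint_{|z|=\beta}z(z-H)^{-1}dz$ gives $\|H\widetilde\Pi\|_{p\to p}\le2\beta$. Hence $\|H\widetilde\Pi\|_\infty\le64\lambda_km^{800\rho}$. Next,
$$
\widetilde\Pi-e^{-tH}=\int_0^te^{-uH}H\widetilde\Pi\,du-e^{-tH}(I-\widetilde\Pi),
$$
so $\epsilon\le64t\lambda_km^{800\rho}+\sqrt m\,e^{-t\lambda_{k+1}}$. Taking $t=\log(m/\rho)/\lambda_{k+1}$ yields
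$$
1+\epsilon\le m^{800\rho}\big(1+65\rho\log(m/\rho)\big)\le(m/\rho)^{865\rho}.\qquad∎
$$

### The hard graph

The graph has $k$ large clusters and many funnels. A low-frequency function grows along each funnel, so its tip magnifies the average over the clusters at its base.

Fix $T\ge3$, $\rho\in(0,1/2]$, $\kappa\ge1$ and a depth $J\ge1$. Put $\ell=\log T$, and fix an integer $s$ with $32\ell\le s\le\sqrt k/2$.

*Attachment sets.* Choose a prime $q\in(k/(4s),k/(2s)]$, so that $q\ge s$. Identify $sq$ of the clusters with $X\times\mathbb F_q$, where $X\subseteq\mathbb F_q$ has $s$ elements. Call these clusters *active* and the others *idle*.

Let $e\ge0$ be the least integer with $N:=q^{e+1}\ge T$. Then $N\le kT$ and $e\le\ell$. Let $S_1,\dots,S_N$ be the graphs over $X$ of the polynomials of degree at most $e$. Each set has $s$ clusters, and two distinct sets share at most $\ell$. Each active cluster lies in a $1/q$ fraction of the sets. Write $P_{ic}=\mathbf 1\{c\in S_i\}/s$.

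*Nodes.* Each cluster has $h=\lceil10\kappa kN16^J/\rho\rceil$ nodes of mass $1$. Funnel $i$ has levels $j=0,\dots,J-1$, and level $j$ has $4^j$ nodes of mass $\kappa$. Level $0$ is its *tip*. By level $J$ of funnel $i$ we mean the union of the clusters in $S_i$. Define
$$
u_j=(1+\rho/4)^{J-j},\qquad\Lambda=\sqrt\kappa\,u_0,\qquad F=\kappa\sum_{j<J}4^ju_j\le\kappa4^J,
$$
$$
\mu_c=h+F\sum_iP_{ic}\in[h,2h],\qquad\mu=\sum_c\mu_c .
$$

*Edges.* Join every two nodes of a cluster with weight $1/h$. Spread each of the following total weights evenly over all pairs between the two sets concerned.

- Between levels $j$ and $j+1$ of a funnel, use $C_j=4\kappa\sum_{l\le j}4^lu_l/u_{j+1}\ge\kappa4^{j+1}$. In particular, $C_{J-1}=4F$.
- Between clusters $c\ne c'$, use $C_{cc'}=\rho\mu_c\mu_{c'}/\mu-(4+\rho)F\sum_iP_{ic}P_{ic'}$. This is at least $\rho h/(2k)-5FN\ge0$.

Finally, add self-loops so that degrees are proportional to masses.

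For $f\in\mathbb R^k$, put $\bar f=\sum_c\mu_cf_c/\mu$ and define
$$
Ef=\begin{cases}f_c&\text{on cluster }c,\\ \sqrt\kappa\,\big(u_j(Pf)_i-(u_j-1)\bar f\big)&\text{on level }j<J\text{ of funnel }i.\end{cases}
$$

**Lemma 6.**

(i) The graph has at most $12\kappa k^3T16^J/\rho$ nodes, degree ratio $\kappa$ and eigenvalue ratio at most $\rho$. Moreover, $\operatorname{range}\Pi=\operatorname{range}E$.

(ii) If $v$ is supported on the funnels, then $\|\Pi v\|_\infty\le\frac\rho{2k}\|v\|_\infty$.

(iii) $(\Lambda^2-1)/64\le\chi\le9(\Lambda^2-1)$.

(iv) For $0<g\le1/4$ and each $i$, there is a vector $\delta^i$ with entries in $[0,g]$, supported on funnel $i$ and the clusters in $S_i$. It equals $g/\Lambda$ on those clusters and is at least $3g/4$ at tip $i$. Its residual has absolute value at most $2g\ell/s$ everywhere, and at most $g\ell/(sk)$ on clusters.

*Proof.* (i) The node count is at most $kh+N4^J$, which gives the stated bound. Up to a common scale, $L$ is conjugate, by the square roots of the masses, to the operator that divides the outflow $\sum_yW_{xy}(v_x-v_y)$ by the mass of $x$.

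Constants have eigenvalue $0$. Suppose that $\bar f=0$. Let $v=f_c$ on cluster $c$, and let $v=u_j(Pf)_i$ on level $j$ of funnel $i$. Since $C_j(u_j-u_{j+1})=\rho\kappa\sum_{l\le j}4^lu_l$, the total outflow from that level is $\rho\kappa4^ju_j(Pf)_i$. The total outflow from cluster $c$ is
$$
\sum_iFP_{ic}\big(4f_c-(4+\rho)(Pf)_i\big)+\sum_{c'\ne c}C_{cc'}(f_c-f_{c'})=\rho\mu_cf_c-\rho F\sum_iP_{ic}f_c=\rho hf_c .
$$
Nodes within a level or a cluster are interchangeable. So these vectors have eigenvalue $\rho$, and they form a space of dimension $k-1$.

Now let $v$ have mean zero on every cluster. The edges inside a cluster contribute $\sum_xv_x^2$, summed over that cluster, to the energy $\sum_{\{x,y\}}W_{xy}(v_x-v_y)^2$. In a funnel, let $m_j$ and $\sigma_j^2$ be the mean and variance of $v$ on level $j$. Put $x_j=2^jm_j$, so that $x_J=0$. The funnel contributes at least
$$
\kappa\sum_{j<J}\big((2x_j-x_{j+1})^2+4^j\sigma_j^2\big)\ge\kappa\sum_{j<J}4^j(m_j^2+\sigma_j^2),
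$$
by the triangle inequality in $\ell_2$. The mass-weighted Rayleigh quotient is thus at least $1$ on a subspace of codimension $k$. By Courant–Fischer, eigenvalue $k+1$ is at least $1$. Multiplying the $k$ low eigenvectors by the square roots of the masses gives $\operatorname{range}E$.

(ii) We have $\|Ef\|_\infty\le(2\Lambda-1)\|f\|_\infty\le2\Lambda\|Ef\|_2/\sqrt h$. Hence every diagonal entry of $\Pi$, and so every entry, has absolute value at most $4\Lambda^2/h$. There are at most $N4^J$ funnel nodes and $\Lambda^2\le\kappa4^J$. The choice of $h$ gives the claim.

(iii) Let $\|v\|_\infty\le1$, and let $f$ list the cluster means of $v$. The cluster part of $v-Ef$ is orthogonal to $\operatorname{range}\Pi$, and its funnel part is bounded by $2\Lambda$. By (ii) and $\Lambda-1\ge\Lambda\rho/5$,
$$
\|\Pi v-Ef\|_\infty\le\Lambda\rho/k\le(\Lambda-1)/8 .
$$
Each row of the map $v\mapsto Ef$ is within $2(\Lambda-1)$ of a probability vector in $\ell_1$. So $\mathcal L-1\le3(\Lambda-1)$.

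The indicator $f^{\rm act}$ of the active clusters has $\overline{f^{\rm act}}\le3/4$. At every tip, therefore,
$$
1+(\Lambda-1)/4\le Ef^{\rm act}\le\Lambda. \tag{5}
$$
Taking $v$ to be the indicator of the nodes in active clusters gives $\mathcal L-1\ge(\Lambda-1)/8$. The two bounds on $\mathcal L$ imply (iii).

(iv) Let $\psi=(g/\Lambda)E\mathbf 1_{S_i}$, and note that $\overline{\mathbf 1_{S_i}}\le2s/k\le1/(2s)$. On funnel $i$, the entries of $\psi$ lie in $[0,g]$, and the tip entry is at least $3g/4$. On the other funnels, $|\psi|\le g\ell/s$. Obtain $\delta^i$ by setting $\psi$ to zero on those funnels. Its residual is $(I-\Pi)(\delta^i-\psi)$, and (ii) gives both bounds. ∎

We also use a standard change of measure. Let $\mathbb E_0$ and $\mathbb E_i$ refer to rewards $\theta^0$ and $\theta^0+\delta^i$, and let $Z_i\in[0,1]$ be functions of the history. The divergence decomposition [16, Lemma 15.1], Pinsker's inequality and concavity give
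$$
\operatorname{avg}_i\mathbb E_iZ_i\le\operatorname{avg}_i\mathbb E_0Z_i+\frac12\Big(\operatorname{avg}_i\mathbb E_0\sum_t\delta^i(a_t)^2\Big)^{1/2}. \tag{6}
$$

### Proof of Theorem 3

*Sketch.* A small residual hides the best tip from every other funnel. Only cluster pulls can locate it, and the funnels make those pulls costly and weakly informative.

Take $s=\lceil32A\ell\rceil\le33A\ell$ and $J=\lfloor\frac12\log_{16}n\rfloor$. The graph has at most $n$ nodes, since $12\kappa k^3T/\rho\le\sqrt n$. From $J\ge\frac14\log_{16}n$ and $\log(1+\rho/4)\ge\rho/4.5$, we get $\Lambda^2\ge\kappa n^{\rho/25}$. Lemma 6(iii) gives the bound on $\chi$.

Let $\theta^0=Ef^{\rm act}/(2\Lambda)$. Its entries lie in $[0,1/2]$, its residual is zero, and every tip is optimal. By (5), each cluster pull costs at least $(\Lambda-1)/(8\Lambda)$.

Suppose that (2) holds. We may assume $R>0$. Under $\theta^0$, the expected number of cluster pulls is at most $8\Lambda R/(\Lambda-1)$. Choose
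$$
g=\min\Big\{\frac14,\sqrt{\frac{(\Lambda^2-1)q}{256R}}\Big\},\qquad\theta^i=\theta^0+\delta^i .
$$
A funnel node belongs to the support of at most one $\delta^i$. A cluster node belongs to at most a $1/q$ fraction of the supports. Hence
$$
\operatorname{avg}_i\mathbb E_0\sum_t\delta^i(a_t)^2\le g^2\Big(\frac TN+\frac{8R}{\Lambda(\Lambda-1)q}\Big)\le g^2\Big(1+\frac{16R}{(\Lambda^2-1)q}\Big)\le\frac18 .
$$
Let $Z_i$ be the fraction of pulls in the support of $\delta^i$. Then $\operatorname{avg}_i\mathbb E_0Z_i\le1/q\le1/4$. By (6), some $i$ has $\mathbb E_iZ_i\le1/2$.

Under $\theta^i$, every pull outside that support costs at least $g/2$. Also $\mathsf{CRW}_T\le4g\ell T/s\le gT/(8A)$. So (2) gives $gT/4\le gT/8+R$, that is, $R\ge gT/8$. Therefore either $R\ge T/32$, or
$$
R^3\ge\frac{(\Lambda^2-1)qT^2}{2^{14}}\ge\frac{\chi kT^2}{9\cdot132\cdot2^{14}\,A\ell}.
$$
The numerical factor in the last denominator is less than $300^3$. ∎

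### Proof of Corollary 4

The bound in Theorem 2 is increasing in $n$, $\kappa$ and $\rho$. Since $4\kappa/\rho\le n$, it gives $\chi\le\kappa n^{3600\rho}-1$. Theorem 1 and $\mathrm{Reg}(T)\le2T$ then give the upper bound.

For the lower bound, combine Theorem 3 with the graph of $k$ disjoint edges. Rewards that are constant on each edge have zero residual and form a $k$-armed Gaussian bandit. Its minimax regret is at least $\sqrt{(k-1)T}/27$ [16, Theorem 15.2]. ∎

### Proof of Proposition 5

*Sketch.* Withholding the active clusters removes the informative arms. Adding a safe arm keeps the leverage small along the learner's own path.

Since $Z(\lambda I+Z^\top Z)^{-1}Z^\top\preceq I$ for every matrix $Z$,
$$
\mathsf{SRL}_T^2\le\sum_tr(a_t)^2. \tag{7}
$$
For (a) and (b), use the hard graph with $\kappa=J=1$ and $s=\lfloor\sqrt k/2\rfloor\ge\sqrt k/4$.

(a) Offer only the tips. Take $\theta^0=0$ and $g=\nu s/(2\ell)\le1/4$. Each $\delta^i$ has residual at most $\nu$, which gives the width bound and, by (7), the leverage bound. By (6), for some $i$ the expected number of pulls of tip $i$ under $\delta^i$ is at most $T/2$. The regret is then at least $gT/4\ge\sqrt k\,\nu T/(32\ell)$.

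(b) We may assume $B\le\sqrt k$. Offer the tips and one node $a_0$ of an idle cluster $c$. Take $\theta^0=E\mathbf 1_{\{c\}}/16$ and $g=1/4$.

Under $\theta^0$ the residual is zero, $a_0$ has mean $1/16$, and the tips have means in $[-1/128,0]$. The fraction $Z$ of tip pulls therefore satisfies $\mathbb E_0Z\le16Bk/\sqrt T\le k^{-2}$. By (6), some $i$ has $\mathbb E_iZ\le k^{-2}+1/(8k)\le1/k$.

Under $\theta^0+\delta^i$, tip $i$ has mean at least $1/8$, so the expected regret is at least $T/32$. With $\nu=2\ell/\sqrt k$, the residual is at most $\nu$ on tips and at most $\nu/k$ at $a_0$. By (7), $\mathbb E_i\mathsf{SRL}_T^2\le2\nu^2T/k$. Hence
$$
T/32\le B\big(k\sqrt T+\sqrt2\,\nu T+2\nu T\big)\le8B\ell T/\sqrt k .
$$

(c) Take $k$ equal disjoint cliques and offer all $n$ nodes. Let $\theta^0=0$ and $\delta^i=e_i$. Each residual has width exactly $1$, and its absolute value away from node $i$ is at most $k/n$. By (6), for some $i$ the expected fraction of pulls of node $i$ is at most $1/n+\frac12\sqrt{T/n}$. Taking $n$ large and applying (7) proves the claim. ∎

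## Appendix B: Limitations

The bounds of Corollary 4 differ by a factor $A^{1/3}$ when $A$ is polynomial in $k$. The constants in the exponent of $n^{\Theta(\rho)}$ are far apart. On a given graph, computing $\chi$ directly is more informative than Theorem 2.

Theorem 3 uses weighted graphs with more than $T$ nodes, all of them offered. Large candidate sets are needed: EXP4 [11], run over the $n^{O(k)}$ rankings induced by the subspace, has additive term $\widetilde O(\sqrt{KkT})$. We do not determine the optimal dependence on intermediate $K$.

The hard rewards are bounded in sup norm rather than normalized in Euclidean norm. In Theorem 3 they satisfy $\|\theta\|_2^2\le kh/\Lambda^2+N4^J$, so $\|\theta\|_2^2\max_a\|z_a\|_2^2\le4k+1$. The leading term in Theorem 5 of [1] is therefore $\widetilde O(k\sqrt T)$ on these instances, as written in (1).

Our guarantees hold in expectation, and we make no claim about the running time of ShuffleExp.
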